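# The Limit of Searchable Neighborhoods for the Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much local search for the capacitated facility location problem (CFLP) can gain from new operations. We consider all neighborhoods that are defined independently of the costs, relay demand through a bounded number of currently closed facilities, and admit a pseudo-polynomial search for a nearly best operation. An operation may open and close any number of facilities. Assuming the randomized Exponential Time Hypothesis, we prove that every such neighborhood has locality gap at least $\max\{1+4\delta,\,2+1/\delta\}$ when service costs are scaled by $\delta$. The bound is tight for all $\delta\ge1$. Thus, within this class, the ratio 5 of Bansal, Garg and Gupta (2012) is optimal without scaling, the ratio $3+2\sqrt2$ of Zhang, Chen and Ye (2005) is optimal for their scaling, and no scaling gives a gap below $(3+\sqrt{17})/2>3.56$. For neighborhoods made of additions and multi-exchanges that can be searched to every fixed accuracy, the same bound holds assuming only $P\ne NP$.

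**Key words:** capacitated facility location, local search, locality gap, lower bound.

## 1 Introduction

An instance of the capacitated facility location problem (CFLP) has clients $\mathcal D$ with demands $d_j$, and facilities $\mathcal F$ with capacities $u_i$ and opening costs $f_i$. A solution opens some facilities and distributes all demand among them within their capacities. It pays the opening costs, plus $c_{ij}$ for each unit that facility $i$ supplies to client $j$. The costs $c$ form a metric on $\mathcal D\cup\mathcal F$, in which distinct elements may share a location.

Local search has given the best approximation ratios for this problem. Korupolu, Plaxton and Rajaraman (2000) obtained a constant ratio for uniform capacities. For general capacities, Pál, Tardos and Wexler (2001) obtained 8.53, and Mahdian and Pál (2003) obtained 7.88. Zhang, Chen and Ye (2005) reached $3+2\sqrt2+\epsilon$, after scaling the service costs by $\delta=(1+\sqrt2)/2$. The best published ratio is $5+\epsilon$, due to Bansal, Garg and Gupta (2012), and it needs no scaling. On the negative side, the CFLP inherits the inapproximability bound 1.463 of Guha and Khuller (1999).

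Each of these algorithms enlarges the neighborhood while keeping it searchable. Zhang et al. are explicit about this. They note that general multi-exchanges are NP-hard to search, select a tractable subfamily, give a tight example for it, and suggest that further progress will need new operations. A tight example, however, concerns one neighborhood, and can be defeated by adding an operation designed for it. The same is true of the closest recent result, in which Friggstad and Wu (2026) show that their multiple-swap method does not improve the known gap for general opening costs.

Our main contribution is a lower bound that does not depend on the choice of operations. We allow any family of operations that is specified without looking at the costs. An operation may be evaluated exactly, or estimated by routing demand through the open facilities and a bounded number of others. The search procedure sees the costs and is unrestricted, except that it must match the best operation approximately in pseudo-polynomial time. Under the randomized Exponential Time Hypothesis (ETH), every such neighborhood has locality gap at least
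$$\gamma(\delta)=\max\{1+4\delta,\ 2+1/\delta\}$$
with scaling factor $\delta$ (Theorem 1). Note that $\gamma(1)=5$ and $\gamma((1+\sqrt2)/2)=3+2\sqrt2$. So the last two ratios above are the best possible in this class for their scalings. Theorem 3 shows that $\gamma(\delta)$ is attained for every $\delta\ge1$. For $\delta<1$ we do not know whether it is attained.

For additions and multi-exchanges, priced as in Zhang et al., we prove more. If a family of these operations has gap below $\gamma(\delta)$, then it is NP-hard to distinguish a globally optimal solution from one that the family improves by a fixed margin (Theorem 2).

The proofs use two sets of costs on the same facilities and clients. The first is an example, developed from that of Zhang et al., which forces a good neighborhood to contain an operation that closes many facilities and replaces each by its own group of smaller ones. The second makes this operation reveal the answer to a set packing problem. The principle that a rich, cost-independent family is hard to optimize over is not new. Deineko and Woeginger (2000) and Gutin and Yeo (2003) studied it for the *size* of traveling salesman neighborhoods, and Papadimitriou, Schapira and Singer (2008) used it for maximal-in-range mechanisms. Here it yields an exact locality gap.

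Section 2 defines the neighborhoods. Sections 3 and 4 prove the two lower bounds, Section 5 gives the matching neighborhood, and Section 6 lists what remains open.

## 2 Searchable neighborhoods

Demands and capacities are non-negative integers. We call $(\mathcal D,\mathcal F,d,u)$ the *skeleton* of an instance and $(f,c)$ its *costs*. A *solution* $\sigma=(S,x)$ consists of a set $S$ of open facilities and a feasible integral assignment $x$. Its cost is $C(\sigma)=f(S)+c\cdot x$, where $f(S)=\sum_{i\in S}f_i$.

An *operation* at $\sigma$ is a pair $\omega=(S',z)$. Here $S'\subseteq\mathcal F$, and $z$ is a non-negative flow on arcs from $\mathcal D\cup\mathcal F$ to $\mathcal F$, such that

- the outflow of each client $j$ is $d_j$;
- the inflow minus the outflow of a facility $i$ is at most $u_i$ if $i\in S'$, and at most 0 otherwise.

The *price* of $\omega$ is $P(\omega)=f(S')+c\cdot z$, and $\omega$ is *improving* if $P(\omega)<C(\sigma)$. A facility outside $S$ with positive outflow is a *pivot* of $\omega$.

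**Lemma 1.** *For every operation $\omega=(S',z)$, some solution with open set $S'$ costs at most $P(\omega)$.*

*Proof.* Decompose $z$ into cycles and source-to-sink paths. Keep the paths that start at clients, and replace each by a single arc. This gives a feasible assignment to $S'$ of cost at most $c\cdot z$. The transportation problem has an integral optimum. ∎

A *neighborhood* $\mathcal N$ assigns to every skeleton and solution $\sigma$ a set $\mathcal N(\sigma)$ of operations, each with at most $p$ pivots, where $p$ is a constant depending on $\mathcal N$. The set does not depend on the costs. It may be infinite, and it need not have a short description. A solution $\sigma$ is a *local optimum* if no member of $\mathcal N(\sigma)$ is improving.

Every solution is itself an operation, with no pivots and with price equal to its cost. Hence every cost-independent neighborhood in the usual sense is included. Two kinds of operations have their own names.

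- An *addition* has $S'=S\cup\{t\}$ for some $t\in\mathcal F$, and $z$ is any assignment to $S'$. Taking all such $z$ expresses optimal reassignment without reference to the costs.
- An *exchange* has $z=x+y$, where $y$ sends the load of each facility in $S\setminus S'$ directly to facilities in $S'$.

The operations **open** and **close** of Pál et al. and **multi** of Zhang et al. are exchanges. The operation of Mahdian and Pál uses at most one pivot. Section 5 expresses the operations of Bansal et al. in this form.

An algorithm with scaling factor $\delta>0$ searches with costs $(f,c)$ when the true costs are $(f,c/\delta)$. Accordingly, the *locality gap* $\operatorname{gap}_\delta(\mathcal N)$ is the least $\rho$ such that
$$\delta f(S)+c\cdot x\le\rho\,\bigl(\delta f(S^*)+c\cdot x^*\bigr)\tag{1}$$
for every instance, every local optimum $(S,x)$ and every solution $(S^*,x^*)$.

Let $V(\omega)=f(S\triangle S')+c\cdot x+c\cdot z$. We call $\mathcal N$ *$\epsilon$-searchable* if there is a polynomial-time algorithm which, given an instance with integer data written in unary and a solution $\sigma$, returns a solution $\sigma'$ such that
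$$C(\sigma')\le P(\omega)+\epsilon V(\omega)\quad\text{for every improving }\omega\in\mathcal N(\sigma).\tag{2}$$
The solution $\sigma'$ need not come from an operation in $\mathcal N(\sigma)$. Lemma 1 of Zhang et al. gives (2) for **multi**, for every $\epsilon>0$. Exact dynamic programs give (2) with $\epsilon=0$.

In all our examples $\sigma$ is *full*: each client $j$ is served by a single facility, its *home* $h(j)$, and each facility in $S$ is loaded to capacity. Given another solution $(S',x')$, define its *difference flow* as follows. For every client $j$ and facility $i\ne h(j)$, send $x'_{ij}$ along an arc from $h(j)$ to $i$ with label $j$ and length $c_{ij}-c_{h(j)j}$. The total length of this flow is $c\cdot x'-c\cdot x$.

**Lemma 2.** *If $\sigma$ is full, the difference flow decomposes into cycles and simple paths, where each path ends in $S'\setminus S$ and has all its other nodes in $S$. The paths starting at any $s\in S\setminus S'$ have total weight $u_s$. The paths ending at any $i$ have total weight at most $u_i$.*

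*Proof.* Every facility in $S$ has non-negative net outflow, and this equals its capacity if it is closed. A facility outside $S$ has no outflow, and its inflow is its load under $x'$. The claim follows by flow decomposition. ∎

Both lower bounds use an integer parameter $a\ge1$. Put
$$\lambda=a+1,\qquad \rho(a,\delta)=\frac{a+2\delta\lambda}{1+\delta(a-1)}.$$
Then $\rho(1,\delta)=1+4\delta$, and $\rho(a,\delta)\to2+1/\delta$ as $a\to\infty$. So if $\operatorname{gap}_\delta(\mathcal N)<\gamma(\delta)$, we can fix $a$ with
$$\operatorname{gap}_\delta(\mathcal N)<\rho(a,\delta).\tag{3}$$

## 3 Analysis of general neighborhoods

We first construct examples in which every improvement closes many facilities, even if demand is reassigned optimally.

Let $K\ge2$ be a power of two, and put $g=K^4$ and $Q=K^6$. Lazebnik and Ustimenko (1995) construct, for each prime power $Q$ and odd $r\ge3$, a $Q$-regular bipartite graph with $Q^r$ nodes on each side and girth at least $r+5$. Take $r=4a-1$, and split each node on one side into $K^2$ nodes of degree $g$. Splitting does not decrease the girth. We obtain a bipartite graph $\Gamma$ of girth greater than $4a$, with $n=K^2Q^r$ *sites* of degree $g$ and $ng/Q$ *hubs* of degree $Q$. For fixed $a$, the number $n$ is polynomial in $K$.

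Given positive integers $k\le K$, $b$ and $N\ge n$, the skeleton consists of

- a set $S$ of $N$ facilities of capacity $kb+g$, each the home of one *large* client of demand $kb$ and $g$ *small* clients of demand 1;
- $nk$ facilities of capacity $b$, called *leaves*;
- one facility of capacity $Q$ for each hub.

Let $\sigma=(S,x)$ be the full solution that serves every client at home.

A *layout* assigns distinct facilities $s_1,\dots,s_n\in S$ to the sites, and partitions the leaves into sets $L_1,\dots,L_n$ of size $k$. The other facilities of $S$ are *idle*.

Each layout defines costs on the skeleton. Place $s_i$, its large client and the leaves $L_i$ at a point $P_i$. Identify the small clients of $s_i$, in a fixed order, with the edges of $\Gamma$ at site $i$. Join the small client $(i,t)$ to $P_i$ by an edge of length $a$, and to hub $t$ by an edge of length 1. Place each idle facility with its clients at an isolated point. Let $c$ be the shortest-path distance, truncated at $a+2\lambda$. The opening costs are
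$$f_{s_i}=2\lambda(g-K^3),\qquad f_{\rm leaf}=2\lambda K^2,\qquad f_{\rm hub}=(a-1)Q+2\lambda K^5,\qquad f_{\rm idle}=0.$$

All positive distances are at least 1, and distinct points $P_i$ are at least $2\lambda$ apart. The small client $(i,t)$ is at distance $a$ from $P_i$, and at distance $a+2$ from $P_{i'}$ if $i'$ is another neighbor of $t$. It is at distance $a+2\lambda$ from every remaining $P_{i'}$ and from every idle facility.

We have $f(S)=2\lambda ng(1-1/K)$ and $c\cdot x=ang$. In particular,
$$C(\sigma)\le W:=ng(a+2\lambda),\tag{4}$$
and $W$ depends on neither $b$ nor $N$.

Another solution opens the hubs, the leaves and the idle facilities. It serves the large client of $s_i$ from $L_i$ and the small client $(i,t)$ from $t$. Its service cost is $ng$, and its opening cost is at most $ng(a-1+4\lambda/K)$. The ratio of the two solutions, as measured in (1), is therefore at least
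$$\frac{a+2\delta\lambda(1-1/K)}{1+\delta(a-1+4\lambda/K)},\tag{5}$$
which tends to $\rho(a,\delta)$ as $K\to\infty$.

**Lemma 3.** *Under the costs of any layout, every solution cheaper than $\sigma$ closes more than $K$ of the facilities $s_1,\dots,s_n$.*

*Proof.* Suppose that a cheaper solution closes $q\le K$ of them. The opening costs it saves total less than $2\lambda K^5$.

A unit of demand can lower its service cost only by using a hub, and then by at most $a-1$. Thus each open hub costs at least $2\lambda K^5$ more than it saves, and no hub is open. It follows that all arcs carrying the difference flow have non-negative length, and that fewer than $K^3$ leaves are open.

By the distances listed above, an arc that carries flow and has length less than $2\lambda$ is of one of two types:

1. It goes from $s_i$ to a leaf in $L_i$, and has length 0.
2. It is labeled by a small client $(i,t)$, goes from $s_i$ to a facility at another site adjacent to $t$, and has length 2.

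Fix a closed facility $s_i$ and consider the paths of Lemma 2 that start there. They have total weight $kb+g$, so weight at least $g$ ends at open leaves outside $L_i$. Call a path ending at such a leaf *short* if its length is less than $2\lambda=2a+2$.

A short path consists of between 1 and $a$ arcs of type 2, possibly followed by one arc of type 1. If it ends in $L_{i'}$, it traces a walk in $\Gamma$ from $i$ to $i'$ with at most $2a$ edges. The first edge of this walk is the label of the first arc. The walk never returns to $i$, because the path is simple and ends outside $L_i$.

Two such walks to the same $i'$ with different first edges would yield a cycle of length at most $4a$ in $\Gamma$. Hence all short paths from $s_i$ to $L_{i'}$ begin with the same small client, and their total weight is at most 1. Fewer than $K^3$ sites have an open leaf. So paths from $s_i$ of total weight at least $g-K^3$ have length at least $2\lambda$.

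Summing over the closed facilities, the service cost rises by at least $2\lambda q(g-K^3)$. This is the entire saving in opening costs, a contradiction. ∎

To turn these examples into a reduction, we need a packing problem with a constant gap and nearly linear size.

**Proposition 1.** *There are a rational constant $\kappa\in(0,1)$ and a polynomial-time reduction with the following properties. It maps a 3SAT formula with $\nu$ clauses to a universe $U$ of size $13M$ and collections $\mathcal A_1,\dots,\mathcal A_M$, each containing at most seven 13-element subsets of $U$. Here $M\le\nu\,(\log\nu)^{O(1)}$ is a perfect square.*

*(i) If the formula is satisfiable, one set can be chosen from each collection so that the chosen sets partition $U$.*

*(ii) Otherwise, at most $(1-\kappa)M$ of the sets are pairwise disjoint.*

*Proof.* We use the quasi-linear PCP theorem of Dinur (2007), followed by the linear-size transformations of Papadimitriou and Yannakakis (1991) and Feige (1998). They give a formula with $M_0\le\nu(\log\nu)^{O(1)}$ clauses, in which each clause has three distinct variables and each variable occurs in exactly five clauses. It is satisfiable if the original formula is. Otherwise every assignment violates at least $\kappa_0M_0$ clauses, for an absolute constant $\kappa_0>0$.

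The rest is the usual encoding of consistency by disjointness. Order the clauses and create an element for each. For each variable $v$ and each pair $A<A'$ of clauses containing it, create elements $(v,A,A',0)$ and $(v,A,A',1)$. There are $M_0+20\cdot 3M_0/5=13M_0$ elements.

The collection of a clause $A$ has one set for each satisfying assignment $\alpha$ of its variables. This set contains the element $A$. For each variable $v$ of $A$ and each other clause $A'$ containing $v$, it also contains $(v,A,A',\alpha(v))$ if $A<A'$, and $(v,A',A,1-\alpha(v))$ otherwise. So each set has 13 elements. Two sets are disjoint exactly when they belong to different clauses and their assignments agree on the common variables.

Finally, pad to $M=\lceil\sqrt{M_0}\,\rceil^2\le4M_0$ collections, each new one containing a single set of 13 new elements. Any positive rational $\kappa\le\kappa_0/4$ has the required properties. ∎

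Put $\epsilon_0=\kappa/100$. For the rest of the construction, suppose that $\mathcal N$ is $\epsilon_0$-searchable and satisfies (3).

Write $M=m^2$, and divide the collections into $m$ groups of $m$. A *bundle* is a union of $m$ pairwise disjoint sets, one from each collection in a group. There are at most $m7^m$ bundles, each of size $k=13m$. If the formula is satisfiable, some $m$ bundles partition $U$.

Let $K$ be the least power of two such that $K\ge13m+p$ and (5) exceeds $\operatorname{gap}_\delta(\mathcal N)$. Then $K=O(m)$. We use the skeleton above with
$$b=\lceil 8W/\kappa\rceil,\qquad N=2nm7^m.$$

By the choice of $K$, the solution $\sigma$ is not a local optimum for any layout. For each layout $w$, fix an operation $\omega_w\in\mathcal N(\sigma)$ that is improving under the costs of $w$. By Lemmas 1 and 3, it closes more than $m+p$ of the facilities $s_i$. Hence we can fix a set $I_w$ of $m$ sites such that, for each $i\in I_w$, the operation closes $s_i$ and has no pivot in $L_i$.

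A *pattern* is a set of $m$ pairs $(s,L)$, where the facilities $s\in S$ are distinct and the sets $L$ are disjoint $k$-sets of leaves. A pattern is *good* if it equals $\{(s_i,L_i):i\in I_w\}$ for some layout $w$.

**Lemma 4.** *A uniformly random pattern is good with probability at least $n^{-m}$.*

*Proof.* Choose a layout $w$ and an $m$-set $I$ of sites, uniformly and independently. By symmetry, $\{(s_i,L_i):i\in I\}$ is a uniformly random pattern. It is good whenever $I=I_w$, which has probability $1/\binom nm$. ∎

We now put a second set of costs, the *test costs*, on the same skeleton. Choose independently a uniformly random injection $\phi$ from the bundles into $S$, and a uniformly random injection $\psi$ from $U$ into the leaves.

Each facility in the image of $\phi$ or $\psi$ gets its own point, and all other facilities share one point $o$. Every client is placed with its home. The distance between $\phi(B)$ and $\psi(e)$ is 1 if $e\in B$. All other distances between distinct points are 2, so we have a metric. Each facility $\phi(B)$ has opening cost $14mb$, and all other facilities are free. Note that $\sigma$ now has service cost zero.

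**Lemma 5.** *If the formula is unsatisfiable, every solution has test cost at least $C(\sigma)-(1-\kappa)Mb$.*

*Proof.* Suppose that a solution closes the facilities of $q$ bundles, whose union has $\ell$ elements. List the $qm$ sets from which these bundles were formed. At most $(1-\kappa)M$ of them are disjoint from all their predecessors, and each of the others adds at most 12 new elements. Thus $\ell\le12qm+(1-\kappa)M$.

The large clients of the $q$ closed facilities have total demand $13mqb$. At most $\ell b$ units of it are served at distance 1, and the rest at distance 2. The net saving is therefore at most
$$14mqb-(26mqb-\ell b)=(\ell-12qm)\,b\le(1-\kappa)Mb.\qquad∎$$

**Lemma 6.** *If the formula is satisfiable, then with probability at least $n^{-m}/2$ the search algorithm, run on $\sigma$ with the test costs, returns a solution of cost less than $C(\sigma)-(1-\kappa)Mb$.*

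*Proof.* Fix bundles $B_1,\dots,B_m$ that partition $U$. The pattern $\{(\phi(B_i),\psi(B_i)):1\le i\le m\}$ is uniformly random, so it is good with probability at least $n^{-m}$. Condition on $\psi$ and $\phi(B_1),\dots,\phi(B_m)$ in this event, and fix a layout $w$ that shows the pattern to be good.

The probability that $\phi$ maps some other bundle to a non-idle facility of $w$ is at most $m7^m(n-m)/(N-m)\le1/2$. Suppose that this does not happen. Then all facilities at sites outside $I_w$ lie at $o$.

Since $\mathcal N(\sigma)$ does not depend on the costs, it still contains $\omega_w=(S',z)$. We bound $c\cdot z$ under the test costs by dividing the arcs into three classes.

*Arcs of positive length in the layout.* These lengths are at least 1, and $\omega_w$ is improving for the layout. By (4), the arcs carry total flow at most $W$. They contribute at most $2W$.

*Arcs within an idle point, or within a point $P_i$ with $i\notin I_w$.* These have test length zero.

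*Arcs within a point $P_i$ with $i\in I_w$.* No leaf in $L_i$ is a pivot. So flow on these arcs goes either from the large client to $s_i$, at test length zero, or from one of these two to a leaf in $L_i$, at test length 1. The leaves in $L_i$ have no outflow, so their total inflow is at most $kb$. These arcs contribute at most $mkb=13Mb$ in all.

Hence $c\cdot z\le13Mb+2W$. Also $f(S\setminus S')\ge14Mb$ and $f(S'\setminus S)=0$. Since $W\le\kappa b/8$, the operation is improving under the test costs. By (2), the returned solution saves at least
$$(1-\epsilon_0)\,14Mb-(1+\epsilon_0)(13Mb+2W)\ \ge\ (1-27\epsilon_0)Mb-4W\ >\ (1-\kappa)Mb.\qquad∎$$

The randomized ETH states that, for some $\beta>0$, no bounded-error randomized algorithm decides 3SAT with $v$ variables in time $O(2^{\beta v})$. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), it excludes time $2^{o(\nu)}$ for formulas with $\nu$ clauses.

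**Theorem 1.** *Assume the randomized ETH. There is an absolute constant $\epsilon_0>0$ such that every $\epsilon_0$-searchable neighborhood $\mathcal N$ satisfies*
$$\operatorname{gap}_\delta(\mathcal N)\ge\max\{1+4\delta,\ 2+1/\delta\}\quad\text{for all }\delta>0.$$

*Proof.* Otherwise (3) holds for some $\delta$ and $a$, and the construction above applies. Given a formula, run the search algorithm on $4n^m$ independent choices of the test costs. Accept if some run saves more than $(1-\kappa)Mb$. By Lemma 5, an unsatisfiable formula is never accepted. By Lemma 6, a satisfiable formula is accepted with probability at least $1-e^{-2}$.

The layouts and the operations $\omega_w$ appear only in the analysis. The numbers $n$, $g$, $Q$ and $b$ are polynomial in $m$, so each test instance has unary size $2^{O(m)}$. The total time is
$$2^{O(m\log m)}\le 2^{\sqrt\nu\,(\log\nu)^{O(1)}},$$
contrary to the hypothesis. ∎

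The two terms of $\gamma(\delta)$ are equal at $\delta=(1+\sqrt{17})/8$, which gives the following.

**Corollary 1.** *Under the randomized ETH, no $\epsilon_0$-searchable neighborhood has locality gap below $(3+\sqrt{17})/2$ for any scaling factor.*

## 4 Analysis of multi-exchange neighborhoods

An exchange pays for moving demand from facility to facility, wherever the clients are. For this pricing a single hub suffices, and the reduction becomes deterministic.

We use the following result of Alon, Feige, Wigderson and Zuckerman (1995), where $\alpha(G)$ is the independence number of $G$. For every $\theta>0$ there is a constant $\Delta$ such that, given a graph $G$ of maximum degree at most $\Delta$ and an integer $n\ge1$, it is NP-hard to distinguish $\alpha(G)\ge n$ from $\alpha(G)\le\theta n$.

Let $\mathcal N$ consist of additions and exchanges, and suppose that (3) holds. Choose a rational $\eta\in(0,1)$ such that
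$$\operatorname{gap}_\delta(\mathcal N)<\frac{a+\delta(2\lambda-\eta)}{1+\delta(a-1+\eta)}.\tag{6}$$
Put $\theta=\eta/\lambda$, take the corresponding $\Delta$, and put $\epsilon=\eta/(2\lambda(2\Delta+3))$.

Given $G$ and $n$, we build a skeleton. For each vertex $v$ there is a facility $s_v$ of capacity $u_v=2\deg(v)+1$. It is the home of a large client of demand $2\deg(v)$ and a small client of demand 1. Each edge of $G$ is a facility of capacity 2, and there is a hub $t$ of capacity $n$. The full solution $\sigma$ opens the facilities $s_v$ and serves every client at home.

The test costs are as follows. Every client is placed with its home. The distance from $s_v$ to an edge $e$ is $\lambda$ if $v\in e$, and $3\lambda$ otherwise. All other distances between distinct facilities are $2\lambda$. This is a metric, because two steps of length $\lambda$ cannot lead from a facility $s_v$ to an edge. Edges are free to open, and
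$$f_{s_v}=\lambda(u_v+2),\qquad f_t=(a-1+\eta)n.$$

Consider an exchange $\omega=(S',x+y)$ that closes $\{s_v:v\in R\}$, and let $y_{vi}$ be the amount it sends from $s_v$ to $i$. Since $\sigma$ is full, it sends demand only to edges and to the hub. Under the test costs,
$$P(\omega)-C(\sigma)=f_t\cdot\mathbf 1[t\in S']+\sum_{v\in R}\Bigl(\sum_i (c_{s_vi}-\lambda)\,y_{vi}-2\lambda\Bigr).\tag{7}$$

**Lemma 7.** *If $\alpha(G)\le\theta n$, then $\sigma$ is globally optimal under the test costs.*

*Proof.* Given any solution, keep those paths of Lemma 2 that start at closed facilities, and replace each by a single arc. Since clients lie at their homes, this gives an exchange whose price is at most the cost of the solution. So it suffices to show that (7) is non-negative.

Let $r_v\ge1$ be the amount that $s_v$ sends to facilities other than its incident edges. If $t\notin S'$, the term of $v$ in (7) is $2\lambda(r_v-1)\ge0$.

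If $t\in S'$, the term is at least $\lambda(r_v-2)\ge-\lambda$, and it is negative only if $r_v<2$. In that case $s_v$ sends more than $2\deg(v)-1$ to its incident edges, and hence more than 1 to each of them. Edges have capacity 2, so the vertices with negative terms form an independent set. Thus (7) is at least $\eta n-\lambda\theta n=0$. ∎

**Lemma 8.** *If $\alpha(G)\ge n$, then $\mathcal N(\sigma)$ contains an exchange $\omega$ with $P(\omega)+\epsilon V(\omega)<C(\sigma)$ under the test costs.*

*Proof.* Let $I$ be an independent set of size $n$. We define auxiliary costs $(f^\circ,c^\circ)$.

For $v\in I$, place $s_v$, its large client and its incident edges at a point $P_v$. This is possible because $I$ is independent. Join the small client of $s_v$ to $P_v$ with length $a$, and to $t$ with length 1. Place every remaining facility, with its clients if it has any, at an isolated point. Let $c^\circ$ be the shortest-path distance truncated at $2\lambda$. Put $f^\circ_{s_v}=2\lambda-\eta$ for $v\in I$ and $f^\circ_t=f_t$, and make all other facilities free.

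Under these costs $\sigma$ has opening cost $n(2\lambda-\eta)$ and service cost $an$. Replacing $\{s_v:v\in I\}$ by the incident edges and the hub gives opening cost $(a-1+\eta)n$ and service cost $n$. By (6), $\sigma$ is not a local optimum.

No addition is improving, since only the hub can lower the service cost, and by at most $(a-1)n<f_t$. Hence $\mathcal N(\sigma)$ contains an exchange $\omega$ that is improving under $(f^\circ,c^\circ)$. Its set $R$ is not empty.

For every vertex $v$ and every facility $i\notin S$ we have $c_{s_vi}-\lambda\le c^\circ_{s_vi}$. Indeed, the left side is 0 for an incident edge. For the hub it is $\lambda$, and the right side is at least $\lambda$. For any other edge both sides are $2\lambda$. We also have $f^\circ_{s_v}\le2\lambda-\eta$.

Comparing term by term with the cost change of $\omega$ under $(f^\circ,c^\circ)$, which is negative, we see that (7) is less than $-\eta|R|$. Under the test costs, $c\cdot x=0$ and $\omega$ is improving, so
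$$V(\omega)\le2f(S\setminus S')\le2\lambda(2\Delta+3)|R|=\eta|R|/\epsilon.$$
The lemma follows. ∎

Multiplying all test costs by the denominator of $\eta$ makes them polynomially bounded integers. Lemmas 7 and 8 therefore prove our second result.

**Theorem 2.** *Let $\mathcal N$ consist of additions and exchanges, and suppose that $\operatorname{gap}_\delta(\mathcal N)<\gamma(\delta)$ for some $\delta>0$. Then, for some $\epsilon>0$, it is NP-hard to distinguish the following cases, even with unary data:*

*(i) the given solution $\sigma$ is globally optimal;*

*(ii) some $\omega\in\mathcal N(\sigma)$ satisfies $P(\omega)+\epsilon V(\omega)<C(\sigma)$.*

*In particular, $\mathcal N$ is not $\epsilon$-searchable unless $P=NP$.*

Thus, unless $P=NP$, no family of multi-exchanges that can be searched to every fixed accuracy lowers the gap $3+2\sqrt2$ of Zhang et al. at their scaling factor.

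## 5 A tight neighborhood

We now verify that Theorem 1 is tight for $\delta\ge1$. The algorithmic idea in this section is due to Bansal et al. (2012): spare capacity at a newly opened facility is used to lower the service cost. Our accounting is close to the version in Dabas (2026). We include the proof to confirm that the bound is attained under the definitions of Section 2.

The exchange $\mathbf{multi}(r,R,t,T)$ of Zhang et al. closes $\{r\}\cup R$ and opens $\{t\}\cup T$. It sends the loads of $R$ to $t$, and divides the load of $r$ among $\{t\}\cup T$. Recipients that are already open use their spare capacity. We allow $t$ to be absent if $R=\emptyset$.

The neighborhood $\mathcal N_0$ contains all additions and all operations $(S',x'+y)$ of the following form. The pair $(S',x+y)$ is an exchange $\mathbf{multi}(r,R,t,T)$ with integral amounts; let $y_i$ be the amount that $i$ receives. For some $t'\in\{t\}\cup T$, the vector $x'$ is an assignment to $S\cup\{t,t'\}$. It gives no facility in $S$ more than its current load, and it gives each $i\in\{t,t'\}\setminus S$ at most $u_i-y_i$.

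These operations have no pivots and do not depend on the costs. To search them, enumerate $r,t,t',y_t$ and $y_{t'}$. The best $x'$ is then a minimum-cost flow. The best $y$ is found by a dynamic program that scans the facilities, recording the load placed in $R$ and the amount sent to $T$ so far. Hence $\mathcal N_0$ is 0-searchable.

Let $(S,x)$ be a local optimum and $(S^*,x^*)$ any solution, and let $\ell_i$ be the load of $i$ under $x^*$. We may assume that $x^*$ is an optimal assignment for $S^*$ and that $\ell_i>0$ for all $i\in S^*$.

**Proposition 2** (Zhang, Chen and Ye). *There is a list of* **multi** *exchanges with integral amounts, closing only facilities in $S\setminus S^*$ and opening only facilities in $S^*$, such that:*

*(i) every facility in $S\setminus S^*$ is closed once;*

*(ii) every $i\in S^*\setminus S$ is opened at most three times, receives at most $\ell_i$ each time, and receives at most $2\ell_i$ in total;*

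*(iii) the reassignment costs $c\cdot y$ sum to at most $2(c\cdot x+c\cdot x^*)$.*

This is their Lemmas 3 and 9, applied with the capacity of each $i\in S^*\setminus S$ lowered to $\ell_i$. The total $2\ell_i$ is read off from the reassignments in their Lemmas 4–8. For each incident edge of the exchange graph, these send to $i$ at most twice the flow on that edge.

**Theorem 3.** *For all $\delta>0$, $\operatorname{gap}_\delta(\mathcal N_0)\le\max\{1+4\delta,\ 4+1/\delta\}$.*

*Proof.* Decompose $x^*-x$ into alternating paths and cycles, where each path moves load from a facility with more load under $x$ to one with more load under $x^*$. For $i\in S^*\setminus S$, let $\xi_i$ be the sum of the paths ending at $i$, and put $G_i=-c\cdot\xi_i$. If $G_i<0$, replace both $\xi_i$ and $G_i$ by zero.

The cycles and the paths ending in $S$ give a feasible reassignment within $S$, which cannot be improving. The addition of $i$ with assignment $x+\xi_i$ is not improving either. Hence
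$$c\cdot x-c\cdot x^*\le\sum_{i\in S^*\setminus S}G_i,\qquad 0\le G_i\le f_i.\tag{8}$$

For $i\in S^*\setminus S$, define $F_i(0)=0$ and $F_i(v)=f_i-G_i+G_iv/\ell_i$ for $0<v\le\ell_i$. By (8), $F_i$ is concave. We claim that each exchange in Proposition 2 satisfies
$$f(\{r\}\cup R)\le c\cdot y+\sum_{i\in S^*\setminus S}F_i(y_i).\tag{9}$$

Keep the amounts sent to $t$ fixed, and vary $(y_i)_{i\in T}$ with their sum fixed. Bound $y_i$ by $\ell_i$ if $i\notin S$, and by the spare capacity of $i$ otherwise. The right side of (9) is concave on this polytope, so it suffices to prove (9) at a vertex. A vertex is integral, and at most one coordinate, say that of $t'$, lies strictly between its bounds.

Remove from $T$ the facilities that receive nothing, and take
$$x'=x+\sum_{i\in\{t,t'\}\setminus S}(1-y_i/\ell_i)\,\xi_i.$$
If $t\notin S$ receives nothing, it is likewise left closed and omitted from the sum. In that case the facilities of $R$ have no load and, by local optimality, no cost, so they can be omitted too. We obtain an operation in $\mathcal N_0$ whose price minus $C(\sigma)$ is the right side of (9) minus the left side. Local optimality proves the claim.

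Summing (9) over the list, and using Proposition 2 and (8), gives
$$f(S\setminus S^*)\le2(c\cdot x+c\cdot x^*)+\sum_{i\in S^*\setminus S}\bigl(3(f_i-G_i)+2G_i\bigr)\le3f(S^*\setminus S)+c\cdot x+3\,c\cdot x^*.$$
By (8) again, $c\cdot x\le f(S^*\setminus S)+c\cdot x^*$. Therefore $f(S)\le4f(S^*)+4\,c\cdot x^*$, and
$$\delta f(S)+c\cdot x\le(4+1/\delta)\,\delta f(S^*)+(1+4\delta)\,c\cdot x^*.\qquad∎$$

**Corollary 2.** *Assume the randomized ETH. For every $\delta\ge1$, the least locality gap of an $\epsilon_0$-searchable neighborhood is exactly $1+4\delta$. Without scaling, it is exactly 5.*

## 6 Final remarks

Under the randomized ETH, new searchable operations in the sense of Section 2 cannot bring the locality gap for the CFLP below 5 when $\delta\ge1$. This is a limit on a method, and it does not raise the inapproximability bound for the problem. It leaves open neighborhoods that are built from the costs, objective functions other than a scaled cost, and analyses that use a particular starting solution.

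Two questions arise directly. The first concerns $\delta<1$. Under the same hypothesis, our bounds place the best gap over all scaling factors between $(3+\sqrt{17})/2$ and 5, and we have not determined it. The second concerns the search requirement. Theorem 1 assumes that a nearly best operation can be matched, whereas Theorem 2 applies even to procedures that only find some improvement. It would be interesting to prove the stronger conclusion for general neighborhoods, or to prove Theorem 1 assuming only $P\ne NP$.
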